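# Moments and Extremes: A Classification of Neighbourhood Aggregators

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal Neighbourhood Aggregation (PNA) summarises a neighbourhood by a few moments, the maximum and the minimum. Its authors proved that several aggregators are needed, which leaves open which ones are available. We show that two natural requirements force PNA's ingredients. Consider any $k$ continuous aggregators of vectors whose joint value can be merged across parts of a neighbourhood, and whose discriminating power does not depend on the origin or the unit of the features. We prove that the information they never lose is exactly a finite set of polynomial moments. If they are continuously differentiable on some open set, then on well-sampled neighbourhoods they see only these moments and the messages that are nearly extreme in finitely many fixed directions. The moments and directions number at most $k$ in total. For tame scalar aggregators, boundedly many extreme messages suffice at every degree. For rotation-equivariant aggregators, only the moments remain.

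## 1 Introduction

The aggregator of a Graph Neural Network (GNN) decides what a node can learn about its neighbours in one layer. On countable feature spaces a single sum can be injective [2]. Corso *et al.* [1] used the Borsuk–Ulam theorem to show that $n$ real messages require $n$ continuous aggregators. They proposed combining the mean, standard deviation, maximum and minimum, with higher moments as an extension. They also noted that their proofs do not identify the best aggregators, and encouraged a search for new ones.

Later work has bounded the number of aggregators needed for injectivity [4, 5], compared particular aggregators [6], and proposed learning the aggregation operation [7]. A network of fixed width cannot be injective at large degree [1, 3], so it must discard something. We ask what it can keep.

We impose two properties that PNA has. The first is *mergeability*: the summary of a union is determined by the summaries and sizes of its parts. This permits evaluation by parallel reduction. It is the requirement behind commutative monoid aggregators [7, 8] and algebraic aggregates in databases [9]. The second is *freedom from units*: shifting or rescaling all features does not change which neighbourhoods are told apart. We assume no monotonicity and no formula for the aggregators.

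We first prove, from continuity alone, that only polynomial moments survive the addition of further neighbours. We then describe the aggregators on actual neighbourhoods, where maxima along finitely many directions appear as the only other ingredient. Finally, for scalar messages, we bound the number of extreme messages that matter.

The closest earlier results concern a single monotone aggregator of scalars. Kolmogorov [10] and Nagumo [11] characterised the strictly monotone decomposable means, and Fodor and Marichal [12] removed strictness. Marichal *et al.* [13] treated stability under changes of origin and unit, which leads to arithmetic means, the maximum and the minimum. In statistics, Dynkin [14] obtained a related description of sufficient statistics for location and scale families, starting from a regular likelihood. We know of no earlier classification for an arbitrary number of aggregators or for vector features.

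The proofs borrow an elimination argument from functional equations [15, 16], a theorem on sums of continua [17], and the Steinitz lemma [18]. The use of Borsuk–Ulam to find confusable neighbourhoods comes from [1].

## 2 Classification of aggregators

We define the aggregators under study, attach two invariants to them, and then show how these invariants control their behaviour.

### 2.1 Admissible aggregators

We write a multiset of points of $\mathbb R^d$ as $X=[x_1]+\dots+[x_n]$, so that $X+Y$ is the multiset union. For a function $p$ on $\mathbb R^d$ we put $p(X)=\sum_i p(x_i)$.

A *family of $k$ aggregators* $\Phi$ is a sequence of continuous, permutation-invariant maps $\Phi_n:(\mathbb R^d)^n\to\mathbb R^k$. We write
$$X\sim Y\quad\text{if}\quad |X|=|Y|\ \text{ and }\ \Phi(X)=\Phi(Y).$$
The degree is thus treated as known, which accounts for all degree-scalers. A *homothety* is a map $g(x)=ax+b$ with $a>0$ and $b\in\mathbb R^d$. We call $\Phi$ **admissible** if it has the following two properties.

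**Mergeable.** If $X\sim Y$, then $X+W\sim Y+W$ for every multiset $W$.

**Unit-free.** If $X\sim Y$, then $gX\sim gY$ for every homothety $g$.

PNA is admissible, with any number of consecutive moments, and remains so when applied to linear projections of vector features.

### 2.2 Moments and extreme directions

Define
$$\mathcal P=\{\text{polynomials }p:\ X\sim Y\Rightarrow p(X)=p(Y)\},$$
$$\Xi=\Big\{\text{unit vectors }\xi:\ X\sim Y\Rightarrow\max_{x\in X}\langle\xi,x\rangle=\max_{y\in Y}\langle\xi,y\rangle\Big\}.$$
For admissible $\Phi$, the vector space $\mathcal P$ contains the constants and is invariant under homotheties. Put $c=\dim\mathcal P-1$. Two multisets have the *same $\mathcal P$-moments* if every $p\in\mathcal P$ has the same sum on both. In particular, they then have the same size.

**Proposition 1 (Budget of moments and directions).** *Every admissible family of $k$ aggregators satisfies $c+|\Xi|\le k$. Conversely, every finite-dimensional, homothety-invariant space of polynomials containing the constants, together with every finite set of directions, arises from an admissible family attaining equality.*

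The definitions say only that $\Phi$ determines these moments. The first theorem says that nothing else is permanent.

**Theorem 1 (Only moments persist).** *Let $\Phi$ be admissible. Two multisets $P,Q$ have the same $\mathcal P$-moments if and only if $W+P\sim W+Q$ for some multiset $W$.*

We prove Proposition 1 in Appendix A and Theorem 1 in Appendix B.

### 2.3 Combined classification

The multiset $W$ in Theorem 1 could be very special. We next show that ordinary large neighbourhoods already play its role.

Let $D\subset\mathbb R^d$ be nonempty, bounded, open and connected. A multiset is *$\varepsilon$-dense in $D$* if every point of $D$ is within distance $\varepsilon$ of one of its elements. Define the open polyhedron
$$\Pi(D)=\Big\{y:\ \langle\xi,y\rangle<\sup_{x\in D}\langle\xi,x\rangle\ \text{ for all }\xi\in\Xi\Big\}\supseteq D .$$

**Theorem 2 (Only moments and extremes are seen).** *Let $\Phi$ be admissible, and suppose that for some $n>k$ the map $\Phi_n$ is $C^1$ on a nonempty open set. For every compact $Z\subset\Pi(D)$ there is $\varepsilon>0$ with the following property. If $X$ and $Y$ are $\varepsilon$-dense in $D$ and coincide outside $Z$, then*
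$$X\sim Y\iff X\text{ and }Y\text{ have the same }\mathcal P\text{-moments}.$$

The number $\varepsilon$ does not depend on the degree. To interpret the statement, fix $\eta>0$ and draw messages independently from a positive density on $D$. Large neighbourhoods are $\varepsilon$-dense with probability tending to one. On them, $\Phi$ is exactly a function of the degree, $c$ moments, and the messages within $\eta$ of at most $k-c$ supporting hyperplanes of $D$.

For scalar messages, translation invariance makes $\mathcal P$ the space of polynomials of degree at most $c$. The $\mathcal P$-moments then carry the same information as the degree and the first $c$ normalised moments of [1].

Call $\Phi$ *tame* if $\Phi_{k+1}$ is definable in an o-minimal expansion of the real field [20]. This includes every finite formula built from arithmetic, roots, sorting, ReLU, exponentials and logarithms [22]. A *gap* of a scalar multiset is the distance between two consecutive elements.

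**Theorem 3 (Boundedly many extremes).** *Let $d=1$ and let $\Phi$ be admissible and tame. There are $K$ and $\varepsilon>0$ with the following property. Suppose $X$ and $Y$ have the same $K$ smallest and $K$ largest elements, and neither has a gap exceeding $\varepsilon$ times its range. Then $X\sim Y$ if and only if they have the same size and the same first $c$ moments.*

Theorems 2 and 3 are proved in Appendices C and D.

## 3 Results and discussion

### 3.1 Consequences for layer design

**The choice made by PNA.** Consider four admissible scalar aggregators as in Theorem 2, and suppose that $\sim$ is also preserved by $x\mapsto-x$. There are two cases. If $\Xi=\varnothing$, they see at most four moments of a well-sampled neighbourhood and nothing else. If $\Xi=\{\pm1\}$, they determine the maximum and the minimum, and see the non-extreme messages through at most the mean and standard deviation. PNA attains the second case.

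**Geometric features.** Suppose $d\ge2$ and $\sim$ is preserved by rotations, as it is for equivariant layers. Then $\Xi$ is a finite rotation-invariant subset of the sphere, so it is empty and $\Pi(D)=\mathbb R^d$.

**Corollary 1 (Rotation-equivariant aggregators).** *Let $d\ge2$, let $\Phi$ be as in Theorem 2, and let $\sim$ be preserved by rotations. For every compact $Z$ and open ball $D\subset Z$ there is $\varepsilon>0$ such that two multisets in $Z$, both $\varepsilon$-dense in $D$, are equivalent exactly when they have the same $\mathcal P$-moments.*

### 3.2 Role of the hypotheses

Each basic assumption is needed.

- The median is continuous and unit-free, but not mergeable.
- The aggregator $\log\sum e^{x}$ is continuous and mergeable, but not unit-free.
- Summing an injection of $\mathbb R$ into a rationally independent set is mergeable and unit-free, but not continuous.

None of these is determined by finitely many moments and the extremes.

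Connectedness of $D$ and the condition on gaps are also needed. Let $w$ be the positive part of the largest gap minus half the range, and let $\zeta$ be the midpoint of that gap. The family $(\min,\max,w,w\zeta)$ is continuous and unit-free. It is mergeable because inserting a point only splits a gap or adds one at an end, and never decreases the range. It records the endpoints of a large gap however many messages lie on each side.

Two questions remain open. We do not know whether the $C^1$ assumption in Theorem 2 can be removed; it is used only in Step 1 of Appendix C. For $d\ge2$, we confine the exceptional messages to arbitrarily thin layers but do not bound their number.

## 4 Conclusion

A fixed number of continuous aggregators must lose information on large neighbourhoods. We have determined what mergeable, unit-free aggregators can retain on well-sampled ones: polynomial moments, and extreme messages along finitely many linear projections. These are the two ingredients of PNA. An aggregator that sees more must give up one of the hypotheses above.

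## Broader Impact

This work is theoretical. Its statements concern exact equality and its constants are not explicit. It therefore makes no prediction about accuracy at small degree, or about which parametrisation is easiest to train.

## A Proof for Proposition 1 (Budget of moments and directions)

The appendices use three published results.

- **Borsuk–Ulam** [19]. If $\Omega\subset\mathbb R^{k+1}$ is bounded, open, symmetric and contains $0$, then every continuous $F:\partial\Omega\to\mathbb R^k$ satisfies $F(t)=F(-t)$ for some $t$.
- **Sums of continua** [17]. If a compact connected set affinely spans $\mathbb R^r$, then the sum of $r$ copies of it has nonempty interior. Hence an additive subgroup containing a compact connected set through $0$ contains its linear span.
- **Steinitz lemma** [18]. Vectors in $\mathbb R^c$ of norm at most $\delta$ and sum zero can be ordered so that all partial sums have norm at most $c\delta$.

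Let $1,p_1,\dots,p_c$ be linearly independent polynomials, and put $\psi=(p_1,\dots,p_c)$. A *reservoir of capacity $\Lambda$ in $U$* is a continuous family $B(z)$, $|z|\le\Lambda$, of tuples of points of $U$ with
$$\psi(B(z))=\psi(B(0))+z.$$

**Lemma 1.** *For every nonempty open $U$ there are $\rho>0$ and a nonempty open set of tuples, each of which is $B(0)$ for a reservoir of capacity $\rho$ in $U$. A union of $N$ such tuples gives capacity $N\rho$.*

*Proof.* The images of $d\psi(x)$, $x\in U$, span $\mathbb R^c$. Otherwise a nontrivial combination of the $p_i$ would be locally constant on $U$, hence constant. So $B\mapsto\psi(B)$ is a submersion at some tuple, and the local form of a submersion gives the first claim. For the second, divide $z$ equally among the tuples. ∎

*Proof of Proposition 1.* Take independent $1,p_1,\dots,p_s\in\mathcal P$ and distinct $\xi_1,\dots,\xi_r\in\Xi$. Let $B$ be a reservoir for these polynomials in the ball of radius $1/2$. Consider
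$$[t_1\xi_1]+\dots+[t_r\xi_r]+B(z),$$
with every $t_j$ near $1$. Its maximum in direction $\xi_j$ is $t_j$. So $\Phi$ determines $t$, and then $z$. This gives a continuous injection from an open subset of $\mathbb R^{r+s}$ to $\mathbb R^k$, and Borsuk–Ulam gives $r+s\le k$.

Conversely, the sums of a basis modulo constants, together with the directional maxima, form an admissible family. By the inequality just proved, its invariants are no larger than the prescribed ones. ∎

From now on, $1,p_1,\dots,p_c$ is a basis of $\mathcal P$.

## B Proof for Theorem 1 (Only moments persist)

*Proof.* Regard multisets as elements of the group ring $\Gamma=\mathbb Z[\mathbb R^d]$, where $[x][y]=[x+y]$ and $1=[0]$. Let $I$ be the ideal of elements with coefficient sum zero, and put
$$H=\{X-Y:\ X\sim Y\}\subseteq I.$$
Mergeability makes $H$ a subgroup. Translation invariance makes it an ideal, and it is invariant under dilations.

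If $P-Q=X-Y$ with $X\sim Y$, then $P+Y=Q+X\sim Q+Y$. So it suffices to show that every element annihilated by $\mathcal P$ lies in $H$. The other implication of the theorem follows from the definition of $\mathcal P$.

**Step 1: $I^m\subseteq H$ for $m=2kd+1$.** Fix a coordinate vector $v$. By Borsuk–Ulam there is $t\in\mathbb R^{k+1}$ with $|t|=1/4$ and
$$\sum_i[(i+t_i)v]\sim\sum_i[(i-t_i)v].$$
Cancel common terms and dilate. We obtain distinct reals $a_0,\dots,a_q$, with $q\le2k+1$, and coefficients $\gamma_i=\pm1$ such that
$$\mu(\lambda)=\sum_{i=0}^q\gamma_i[\lambda a_iv]\in H\qquad\text{for all }\lambda>0.$$

For $s>0$, the element $[-sa_jv]\mu(\lambda+s)-\mu(\lambda)$ also lies in $H$. It has the same form, with each $\gamma_i$ multiplied by $[s(a_i-a_j)v]-1$, so its $j$-th term vanishes. Doing this for $j=1,\dots,q$ and cancelling a unit gives
$$\prod_{j=1}^q\big([s_j(a_0-a_j)v]-1\big)\in H\qquad\text{for all }s_j>0.$$
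Since $[-x]-1=-[-x]([x]-1)$, every product of $2k+1$ elements $[sv]-1$, $s\in\mathbb R$, lies in $H$. These elements, over the $d$ coordinate vectors, generate $I$. The claim follows by the pigeonhole principle.

**Step 2: grading.** Let $S^j$ be the $j$-th symmetric power of $\mathbb R^d$ regarded as a vector space over $\mathbb Q$. Define the additive map $E_j:\Gamma\to S^j$ by $E_j[x]=x^j/j!$. The formal sum $\sum_jE_j$ is multiplicative. Hence $E_j$ vanishes on $I^{j+1}$, and
$$E_j\prod_{i=1}^j([x_i]-1)=x_1\cdots x_j .$$

Modulo $I^{j+1}$, the product on the left is symmetric and additive in each $x_i$. It therefore defines a surjection $S^j\to I^j/I^{j+1}$ with left inverse $E_j$. (For $j\ge1$, the symmetric powers of a rational vector space over $\mathbb Z$ and over $\mathbb Q$ agree.) So $E_j$ is injective on $I^j/I^{j+1}$. It follows that $E=(E_1,\dots,E_{m-1})$ has kernel $I^m\subseteq H$ on $I$.

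Dilation by a rational $a>0$ preserves $E(H)$ and acts on $S^j$ as $a^j$. By Vandermonde's determinant, some integer combination of these dilations equals $N\pi_j$, where $N$ is a positive integer and $\pi_j$ is the projection to $S^j$. Dilating by $1/N$ and multiplying by $N^{j-1}$ gives $\pi_j$ itself. Thus, with $H_j=E_j(H)$, every $\mu\in I$ satisfies
$$\mu\in H\iff E_j\mu\in H_j\ \text{ for }1\le j<m. \tag{1}$$

**Step 3: real scalars can be moved between factors.** Let $j\ge2$. Fix $v,w\in\mathbb R^d$ and a product $\nu=x_3\cdots x_j$. Define the bi-additive map
$$b(s,r)=(sv)(rw)\nu\bmod H_j\qquad(s,r\in\mathbb R).$$
We claim that $b(s,r)=b(sr,1)$.

Call a list $r_1,\dots,r_\ell$ *dependent* if some nonzero $t\in\mathbb R^\ell$ satisfies $\sum_ib(st_i,r_i)=0$ for all real $s$. We first show that every list of length $k+1$ is dependent. Write
$$([r_iw]-1)\prod_{l=3}^j([x_l]-1)=A_i-B_i$$
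with multisets $A_i,B_i$, and put
$$X(t)=\sum_i\big([t_iv]A_i+[-t_iv]B_i\big).$$
Then $E_j(X(t)-X(-t))=\sum_i(2t_iv)(r_iw)\nu$. The set
$$C=\{t:\ |t|\le1,\ X(t)\sim X(-t)\}$$
is compact and symmetric, and $2C$ lies in the additive group $G=\{t:\sum_ib(t_i,r_i)=0\}$.

The connected component of $0$ in $C$ is not a single point. Otherwise $C$ would have a relatively open and closed subset containing $0$ and missing the unit sphere. Intersect this subset with its negative and take a small open neighbourhood of the result. This is a symmetric open set whose boundary lies in the unit ball and misses $C$, contrary to Borsuk–Ulam. By the theorem on sums of continua, $G$ contains a line through $0$. This is the required dependence.

Now choose a maximal independent list $r_1,\dots,r_\ell$. For each $r$ there is a unique $f(r)\in\mathbb R^\ell$ with
$$b(s,r)=\sum_i b\big(sf_i(r),r_i\big)\qquad\text{for all }s. \tag{2}$$
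By uniqueness, $f$ is additive. We show that it is linear.

The set $T=\{(s,r,\phi): b(s,r)=\sum_ib(s\phi_i,r_i)\}$ is $\sigma$-compact. Indeed, membership says that there are $X\sim Y$ with
$$E_j(X-Y)=(sv)(rw)\nu-\sum_i(s\phi_iv)(r_iw)\nu.$$
For each size, the condition $X\sim Y$ is closed. An identity in $S^j$ between finitely many vectors is preserved by $\mathbb Q$-linear maps. It therefore holds for every tuple satisfying all the rational linear relations of a given solution, so its solution set is a countable union of linear subspaces. Thus $T$ is a countable union of projections of closed sets.

Write $T=\bigcup_hT_h$ with $T_h$ compact. The graph of $f$ is the union of the compact sets
$$\{(r,\phi):\ (s,r,\phi)\in T_h\text{ for all }s\in J\},$$
over all $h$ and all nonempty open intervals $J$ with rational endpoints. One inclusion follows from Baire's theorem in the variable $s$, and the other from additivity in $s$. By Baire's theorem in $r$, the function $f$ is bounded on an interval. An additive function with this property is linear. Substituting $f(r)=rf(1)$ in (2) gives $b(s,r)=b(sr,1)$.

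**Step 4: conclusion.** The kernel of the natural surjection $S^j\to\operatorname{Sym}^j_{\mathbb R}(\mathbb R^d)$ is zero for $j=1$. For $j\ge2$ it is generated by the elements $v(rw)\nu-(rv)w\nu$, so by Step 3 it lies in $H_j$.

The image of $H_j$ is an additive group closed under multiplication by $a^j$ for every real $a>0$. It is therefore a real subspace. By (1), membership of $\mu\in I$ in $H$ is equivalent to the vanishing on $\mu$ of finitely many polynomials. These polynomials vanish on $H$, so they belong to $\mathcal P$. ∎

## C Proof for Theorem 2 (Only moments and extremes are seen)

A statement holds *for dense $W$* if, for some $\varepsilon>0$, it holds for every $W$ that is $\varepsilon$-dense in $D$. Given finitely many nonempty open sets of tuples in $D$, dense $W$ contains disjoint tuples, one from each. In particular, given $h$ and $\varepsilon_0$, dense $W$ contains $h$ disjoint $\varepsilon_0$-dense parts of bounded size.

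A set $S$ is *free for $W$* if $W+P\sim W+Q$ for all multisets $P,Q$ in $S$ with the same $\mathcal P$-moments. Freeness is preserved when $W$ is enlarged or replaced by an equivalent multiset. It is also preserved when a homothety is applied to both $S$ and $W$.

**Lemma 2.** *Let $\psi(S)$ have diameter at most $\delta$, and let $B$ be a reservoir of capacity at least $c\delta$. Suppose that*
$$W+[x]+B(z)\sim W+[x']+B(z')$$
*whenever $x,x'\in S$, $|z|,|z'|\le c\delta$ and $\psi(x)+z=\psi(x')+z'$. Then $S$ is free for $W+B(0)$.*

*Proof.* Pair the elements $x_i$ of $P$ with the elements $x_i'$ of $Q$. By the Steinitz lemma, order the pairs so that $z_j=\sum_{i\le j}(\psi(x_i)-\psi(x_i'))$ always has norm at most $c\delta$. At step $j$, replace $[x_j]+B(z_{j-1})$ by $[x_j']+B(z_j)$. The reservoir ends at $B(0)$. ∎

*Proof of Theorem 2.* Equivalent multisets have the same $\mathcal P$-moments by definition. We prove the converse.

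Call an open set $O$ *reachable* if the following holds for dense $W$: for every $y\in O$, the multiset $W$ is equivalent to one containing $y$. Let $R$ be the union of all reachable sets. Splitting $W$ into dense parts gives the following property.

> $(*)$ Fix a compact $C\subset R$ and an integer $h$. For dense $W$ and every $T\in C^h$, the multiset $W$ is equivalent to one containing $T$.

**Step 1: $D\subseteq R$.** Choose a tuple $A_0$ near which $\Phi_n$ is $C^1$ of constant rank. Its Jacobian has $n>k$ blocks of columns, one for each point, and has rank at most $k$. So some block, say the $i$-th, lies in the span of the preceding blocks. Hence $\ker d\Phi_n(A_0)$ projects onto the $i$-th factor $\mathbb R^d$.

By the constant rank theorem, the fibres of $\Phi_n$ near $A_0$ are those of a submersion $F$. The map $A\mapsto(F(A),x_i)$ is then also a submersion at $A_0$. Consequently, for all $A$ near $A_0$ and all $y$ near the $i$-th point of $A_0$, the tuple $A$ is equivalent to one containing $y$.

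Apply a homothety that sends this $i$-th point to a prescribed point of $D$ and shrinks $A_0$ into $D$. Dense $W$ contains a tuple near the image of $A_0$. So the prescribed point has a reachable neighbourhood.

**Step 2: only directions in $\Xi$ can bound $R$.** Let $U\subseteq R$ be an open ball, and let $z\in\partial U$ have outward normal $\xi\notin\Xi$. We claim that $z\in R$.

There are $P\sim Q$ such that $P$ has the strictly larger maximum in direction $\xi$. Translate so that $0\in P$ and $\langle\xi,x\rangle<0$ for all $x\in Q$. Put $g_y(x)=y+\lambda x$. For a small fixed $\lambda>0$ and all $y$ near $z$, the multisets $g_yQ$ lie in one compact subset of $U$. By $(*)$, dense $W$ is equivalent to a multiset containing $g_yQ$. Replacing this part by $g_yP$ produces $y$.

**Step 3: the component $R_0$ of $R$ containing $D$ contains $\Pi(D)$.** We use the following sweeping principle. Let $C_t$, $0\le t\le1$, be a continuous family of compact convex sets. Suppose that one compact subset $L$ of $R$ contains $C_0$ and every maximiser of $\langle\xi,\cdot\rangle$ on $C_t$, for all $t$ and all $\xi\in\Xi$. Then every $C_t$ lies in $R$.

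To prove it, choose $\rho>0$ so that the closed $\rho$-neighbourhood of $L$ lies in $R$. Suppose the closed $\rho$-neighbourhood of some $C_t$ contains a point $z\notin R$, and take the first such $t$. Then $t>0$, and the open $\rho$-neighbourhood of $C_t$ lies in $R$. Thus $z=x+\rho\xi$ for a unit vector $\xi$, where the nearest point $x\in C_t$ maximises $\langle\xi,\cdot\rangle$. Step 2 forces $\xi\in\Xi$. But then $x\in L$ and $z\in R$, a contradiction.

Call a segment *generic* if it is orthogonal to no member of the finite set $\Xi$. Suppose the segments $ab$ and $ba'$ lie in $R$, and $aa'$ is generic. Sweep with the segments joining $b+t(a-b)$ to $b+t(a'-b)$. Their maximisers are endpoints, so $aa'\subset R$.

Any two points of $R_0$ are joined by a polygonal path in $R_0$, whose intermediate vertices may be perturbed. Induction along such a path shows that every generic segment with endpoints in $R_0$ lies in $R_0$. Any other segment can be made generic by a small rotation about any of its points. Hence $R_0$ is convex.

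Now let $y\in\Pi(D)$. Choose a nonempty finite $A\subset D$ with $\max_A\langle\xi,\cdot\rangle>\langle\xi,y\rangle$ for every $\xi\in\Xi$, and fix $a\in A$. Sweep with
$$C_t=\operatorname{conv}\big(A\cup\{a+t(y-a)\}\big).$$
All the relevant maximisers lie in $\operatorname{conv}A\subset R_0$. So $y\in R_0$.

**Step 4: each point of $R$ has a neighbourhood that is free for dense $W$.** Take a reservoir $B$ of large capacity. For $|x|,|y|\le1$, the multisets
$$[x]+B(y-\psi(x))\qquad\text{and}\qquad[0]+B(y-\psi(0))$$
have the same $\mathcal P$-moments. Let $F_h$ be the set of $(x,y)$ for which they become equivalent after adding some $h$ points of norm at most $h$. Each $F_h$ is closed, and by Theorem 1 these sets cover the domain. By Baire's theorem, some $F_h$ contains a neighbourhood of a point $(x_1,y_1)$.

Put $B'(z)=B(y_1-\psi(x_1)+z)$. Let $O$ be a ball about $x_1$, and let $\delta=\operatorname{diam}\psi(O)$. An exchange required by Lemma 2 for $O$ and $B'$ involves the single value
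$$y=y_1-\psi(x_1)+\psi(x)+z,$$
which is within $(c+1)\delta$ of $y_1$. If $O$ is small, both $(x,y)$ and $(x',y)$ lie in $F_h$. So the exchange is valid after adding some tuple $T$ of $2h$ points of norm at most $h$.

It follows that $O$ is free for $W+B'(0)$ whenever $W$ is equivalent, for each such $T$, to a multiset containing $T$. Apply a homothety sending $x_1$ to the given point of $R$. Choose its ratio so small that $B'(0)$ and all these $T$ are sent into a compact subset of $R$. By $(*)$, one dense part of $W$ supplies the reservoir and another supplies each $T$.

**Step 5: every compact subset of $R_0$ is free for dense $W$.** Let $O_1,O_2\subseteq R$ be bounded open sets that are free for dense $W$ and share a point $x_0$. Take a reservoir $B$ of large capacity in $O_1\cap O_2$. In the presence of dense $W$, for every $x\in O_1\cup O_2$ we may exchange
$$[x]+B(z)\qquad\text{with}\qquad[x_0]+B(z+\psi(x)-\psi(x_0)).$$
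This gives the hypothesis of Lemma 2, and another dense part supplies $B(0)$ by $(*)$. So $O_1\cup O_2$ is free for dense $W$.

A compact subset of the convex set $R_0$ lies in a connected finite union of the balls from Step 4. Adding these one at a time proves the claim.

**Step 6: comparing $X$ and $Y$.** Enlarge $Z$ so that it contains a ball $U\subset D$. By Steps 3 and 5, there is $\varepsilon_0$ such that $Z$ is free for every $\varepsilon_0$-dense multiset.

Write $X=V+X'$ and $Y=V+Y'$, where $V$ is the common part outside $Z$. For $\varepsilon$ small, there are parts $W_X$ of $X'$ and $W_Y$ of $Y'$ such that $V+W_X$ and $V+W_Y$ are $\varepsilon_0$-dense. Their sizes are bounded by some $h$ depending only on $D$ and $\varepsilon_0$.

Decrease $\varepsilon$ further. By Lemma 1, $X'-W_X$ then contains $h$ elements and, disjoint from them, the initial tuple of a reservoir in $U$ of capacity $h\operatorname{diam}\psi(Z)$. Replace $|W_Y|$ of those elements by $W_Y$, and use the reservoir to restore the moments. This gives a multiset $M$ in $Z$ such that $W_X+W_Y+M$ has the same $\mathcal P$-moments as $X'$, and hence as $Y'$. Freeness for $V+W_X$ and for $V+W_Y$ now gives
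$$X\sim V+W_X+W_Y+M\sim Y.\qquad∎$$

## D Proof for Theorem 3 (Boundedly many extremes)

*Proof.* We may assume that the common range is $[0,1]$, since range zero is trivial. Take $D=(0,1)$. A definable map is $C^1$ on a dense open set, so Appendix C applies.

**Step 1: points just below a repeated value can be moved.** We claim that there are $\eta_0>0$ and a compact $C\subset(-\infty,0)$ with the following property. For all $x,x'\in(-\eta_0,0)$ there are multisets $u,u'$ in $C$, of size at most $k$, such that
$$u+[x]+k[0]\sim u'+[x']+k[0]. \tag{3}$$

Suppose not, and put $\theta_0=1$. We construct intervals $J_i=[a_i,b_i]\subset(-\theta_{i-1},0)$ and numbers $0<\theta_i\le\theta_{i-1}$, for $i=1,\dots,k+1$. They will have the property that two tuples in
$$J_1\times\dots\times J_i\times[-\theta_i,0]^{k+1-i}$$
with $i$-th entries $a_i$ and $b_i$ are never equivalent.

Apply the failure of the claim to $\theta_{i-1}$ and $C=J_1\cup\dots\cup J_{i-1}$. It gives $a_i<b_i$ for which (3) has no solution. By mergeability, there is also no solution with $k+1-i$ zeros in place of $k$. By compactness and continuity, this remains true when the zeros are replaced by sufficiently small numbers. That defines $\theta_i$.

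Now $\Phi_{k+1}$ separates every antipodal pair on the boundary of $J_1\times\dots\times J_{k+1}$, contrary to Borsuk–Ulam. This proves the claim. By continuity it extends to $x,x'\in[-\eta_0,0]$, and by rescaling we may assume $C\subset(-1/4,0)$.

**Step 2: many distinct values produce a repeated value.** We claim that, for some $K$, every set $A$ of $K$ distinct reals is equivalent to a multiset containing $k[t]$ for some $t\in[\min A,\max A]$.

Put $n=k+1$. By cell decomposition [20], there is a closed definable set $\Sigma\subset\mathbb R^n$ of dimension less than $n$ such that, off $\Sigma$, the map $\Phi_n$ is $C^2$ and every initial set of Jacobian columns has locally constant rank. On each component of the complement, take the first column that depends on its predecessors. This dependence defines a $C^1$ vector field in $\ker d\Phi_n$ with one coordinate identically $1$.

For $K$ large in terms of an integer $q$, choose $nq$ disjoint closed intervals in $[\min A,\max A]$, each with $2nk$ points of $A$ in its interior. Assign $q$ intervals to each axis, giving $q^n$ disjoint boxes. Perturb the endpoints so that no vertex lies in $\Sigma$.

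We count the boxes meeting $\Sigma$ by the usual argument with affine sections [21]. If a box meets $\Sigma$, take a face of least dimension that does. This face has positive dimension and its relative boundary misses $\Sigma$. It therefore contains a whole component of the intersection of $\Sigma$ with its affine hull. There are $O(q^{n-1})$ such affine hulls, and by o-minimality each intersection has a uniformly bounded number of components. So, for $q$ large in terms of $\Phi$ alone, some box misses $\Sigma$.

This box contains $2nk$ disjoint $n$-tuples from $A$. Move each along the vector field until it reaches the boundary, which it must because one coordinate has unit speed. These motions preserve equivalence. Some $k$ of the tuples end on the same one of the $2n$ facets, and so share a value $t$.

**Step 3: the interval between the extremes is free.** Choose $0<\eta\le\min(\eta_0,1/4)$ with $\max C\le-\eta$ if $C$ is nonempty, and put $Z=[\eta,1-\eta]$. Let $A^+$ be a multiset of $K$ points in $[1-\eta,1]$, and let $1-\eta\le x\le\min A^+$. Step 2, followed by (3) translated by $t$, gives $u,u'$ in $Z$ of size at most $k$ with
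$$A^++u+[x]\sim A^++u'+[1-\eta]. \tag{4}$$
This argument treats $A^+$ with distinct entries. The general case follows by compactness and continuity. After decreasing $\eta$, the same argument for the reflected family gives the mirror statement for $A^-$ in $[0,\eta]$.

By Step 5 of Appendix C, $Z$ is free for dense $W$. Take a reservoir $B_0$ in $Z$ of large capacity, and put $B(z)=k[1/2]+B_0(z)$. For $z$ in the bounded range needed by Lemma 2, and any $u$ as above, $B(z)$ has the same $\mathcal P$-moments as some multiset $u+M$ in $Z$.

Use freeness of $Z$ to replace $B(z)$ by $u+M$, apply (4), and use freeness again. Since (4) preserves the $\mathcal P$-moments, we obtain
$$W+A^++[x]+B(z)\sim W+A^++[1/2]+B\big(z+\psi(x)-\psi(1/2)\big).$$
The analogous relation holds near the bottom with $A^-$, and for $x\in Z$ it follows directly from freeness. By Lemma 2 and $(*)$, the interval
$$S=[\max A^-,\min A^+]$$
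is free for $A^-+A^++W$ when $W$ is dense. The required density does not depend on $A^\pm$.

**Step 4: conclusion.** Let $A^-$ and $A^+$ be the common $K$ smallest and $K$ largest elements of $X$ and $Y$. If $K\varepsilon\le\eta$, they lie in $[0,\eta]$ and $[1-\eta,1]$. The remaining elements of either multiset lie in $S$ and are $(K+1)\varepsilon$-dense in $D$.

Step 6 of Appendix C now applies with $V=A^-+A^+$ and with $S$ in place of $Z$. Its constants are uniform because $[1/4,3/4]\subseteq S\subseteq[0,1]$. Hence equal $\mathcal P$-moments imply $X\sim Y$. The converse is the definition of $\mathcal P$. ∎
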